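\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Block Asynchronous Stochastic Approximation Converges\\
for Contractions in Exactly Two Families of Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block Asynchronous Stochastic Approximation (BASA) seeks a fixed point of a map from noisy measurements, changing an arbitrary subset of the coordinates at each step. Karandikar and Vidyasagar studied BASA for maximum-norm contractions, allowing finite memory, biased noise and unbounded variance. We extend their convergence theorem to a new class of maps, which contains every nonlinear contraction in a weighted $\ell_1$-norm. No assumption is made on the relative frequencies of the updates. We then show that no other norm can be added: BASA converges for all contractions in a given norm on $\R^d$ if and only if that norm is a weighted $\ell_1$-norm or a weighted maximum norm. For affine maps, membership in the new class is necessary as well as sufficient for convergence under all schedules. We also obtain almost sure rates with the best possible exponent, for both local and global clocks.
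\end{abstract}

\section{Introduction}

\subsection{Background}

Stochastic Approximation (SA), which originates with Robbins and Monro \cite{RM}, solves an equation using noisy evaluations of the function involved. In Reinforcement Learning and in distributed computation, only some coordinates can be updated at a given time, and the user may not control which ones. One then wants convergence for \emph{every} schedule of updates.

The standard hypothesis for this purpose, going back to \cite{Tsi,JJS}, is that the map contracts a weighted maximum norm. Karandikar and Vidyasagar \cite[Theorems 4.5 and 4.10--4.12]{KV} work under this hypothesis, with block updates, memory and very general noise. The present paper determines how far the hypothesis can be relaxed.

\subsection{Problem Formulation}\label{ssec:form}

We write $[d]=\{1,\dots,d\}$, $e_i$ for the coordinate vectors, $\circ$ for the componentwise product, and $\nm{\cdot}$ for the maximum norm. A \textbf{weighted maximum norm} has the form $\max_i w_i|x_i|$, and a \textbf{weighted $\ell_1$-norm} has the form $\sum_i w_i|x_i|$, with all $w_i>0$. The BASA iteration is
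\begin{equation}\label{eq:basa}
\theta_{t+1}=\theta_t+\alpha_t\circ[\eta_t-\theta_t+\xi_{t+1}],
\qquad \eta_t=h_t(\theta_t,\dots,\theta_{t-\Delta+1}),
\end{equation}
where $\Delta\ge1$ is fixed and $\theta_s=\theta_0$ for $s<0$. The iterates, the noise $\xi_t$ and the step size vectors $\alpha_t\in[0,1]^d$ are adapted to a filtration $\{\F_t\}$, and $E_t=E(\cdot\mid\F_t)$.

\medskip\noindent\textbf{Measurement Function:} Put $g_t(x)=h_t(x,\dots,x)$.
\begin{itemize}
\item[(F1)] The maps $h_t$ have a common Lipschitz constant $L$ in the maximum norm, and there is a $\pi^*$ with $g_t(\pi^*)=\pi^*$ for all $t$.
\end{itemize}
For example, each component of a fixed Lipschitz map $g$ may be evaluated with its own bounded, time-varying delays. In that case $g_t=g$.

\medskip\noindent\textbf{Error Vector:} Put $\Lambda_t=\max\{1,\nm{\theta_0},\dots,\nm{\theta_t}\}$. There are constants $\mu_t,M_t$ such that
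\begin{itemize}
\item[(N1)] $\nm{E_t\xi_{t+1}}\le\mu_t\Lambda_t$;
\item[(N2)] $E_t\nm{\xi_{t+1}-E_t\xi_{t+1}}^2\le M_t^2\Lambda_t^2$.
\end{itemize}

\noindent\textbf{Step Size Sequences:} Almost surely, for each $i\in[d]$,
\begin{itemize}
\item[(S1)] $\alpha_{t,i}\to0$, $\sum_t\alpha_{t,i}^2M_t^2<\infty$, and $\sum_t\alpha_{t,i}(\mu_t-c)^+<\infty$ for every $c>0$;
\item[(S2)] $\sum_t\alpha_{t,i}=\infty$.
\end{itemize}
The last part of (S1) holds if $\sum_t\alpha_{t,i}\mu_t<\infty$, as assumed in \cite{KV}, and also if $\mu_t\to0$.

Call $t$ an \textbf{update time} of $i$ if $\alpha_{t,i}>0$, and let $\nu_{t,i}$ count these times in $[0,t]$. Given a positive sequence $\{\beta_t\}$, a \textbf{global clock} uses the step $\beta_t$ at an update time, and a \textbf{local clock} uses $\beta_{\nu_{t,i}}$. The next two conditions are not needed for convergence, but will give explicit rates.
\begin{itemize}
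\item[(U)] Almost surely, each ratio $\nu_{t,i}/t$ has a positive limit $r_i$.
\item[(S3)] $\mu_t=O(t^{-\chi})$, $M_t=O(t^\delta)$, and almost surely $\alpha_{t,i}=O(t^{-(1-\phi)})$, where $\chi,\phi>0$, $\delta\ge0$ and $\phi+\delta<1/2$. Moreover, $t\alpha_{t,i}\to\infty$ almost surely along the update times of $i$.
\end{itemize}
Under (U), both clocks meet the requirements on $\alpha_{t,i}$ in (S3) if $\beta_t=O(t^{-(1-\phi)})$ and $t\beta_t\to\infty$.

\subsection{Contributions of the Paper}

\begin{enumerate}
\item We prove boundedness and convergence of \eqref{eq:basa} for the maps of \cite{KV} and for a new class, called Class $\D$ (Theorems \ref{thm:bdd} and \ref{thm:conv}). This class contains all weighted $\ell_1$-contractions. Some of these leave no box around the fixed point invariant, so the classical proofs cannot apply to them.
\item We prove that the weighted $\ell_1$-norms and the weighted maximum norms are the \emph{only} norms for which such a theorem holds (Theorem \ref{thm:norms}). In every other norm some linear contraction produces unbounded iterates, even without noise or delays and under (U).
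\item For affine maps, we prove that Class $\D$ is exactly the class for which BASA always converges (Theorem \ref{thm:affine}).
\item Under (U) and (S3), we prove $\nm{\theta_t-\pi^*}=O(t^{-\lambda})$ whenever $\lambda\le\chi$ and $\lambda<1/2-\phi-\delta$ (Theorem \ref{thm:rate}). Neither bound on $\lambda$ can be raised. The rate theorems of \cite{KV} require $\phi<\chi$, monotonicity of $\mu_t$ or $\beta_t$, and bounded $M_t$ for a local clock. None of these is needed here.
\end{enumerate}

The main difficulty is the following. For an $\ell_1$-contraction $g$, a noise-free update decreases the residual $\nm{g(\theta)-\theta}_1$. A perturbation of size $\eps$ adds a term of order $\eps\nm{\alpha_t}$ to this estimate. These terms can add up without bound while the coordinates with a large residual wait for their turn. We avoid this accumulation by reading the trajectory backwards and cutting it at scales chosen by a pigeonhole argument (Lemma \ref{lem:coarse}).

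\subsection{Scope and Organization of the Paper}

Section \ref{sec:maps} reviews earlier work and introduces Class $\D$. Section \ref{sec:basa} proves the convergence theorems, and Section \ref{sec:converse} proves their converses. Apart from textbook facts, the only external result used is a theorem of \cite{VEB}, and it is needed only for Theorem \ref{thm:affine}.

\section{Maps Suited to Asynchronous Updating}\label{sec:maps}

\subsection{Historical Review}

The role of the maximum norm in asynchronous computation goes back to Chazan and Miranker \cite{CM}. The nonlinear theory, based on nested invariant boxes, is presented in \cite{BT}. It has long been known that contraction in an arbitrary norm is not enough.

For noisy iterations with arbitrary schedules, Tsitsiklis \cite{Tsi} treats weighted maximum-norm pseudo-contractions. He also treats a class of monotone maps, provided the iterates are bounded. We borrow two devices from that paper, the second of which is also used in \cite{KV}: subtracting the averaged noise, and normalizing by the largest past iterate. Finite-time bounds in weighted maximum norms are given in \cite{QW}.

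Results for more general maps restrict the schedule. Borkar \cite{Bor} and Yu, Wan and Sutton \cite{YWS} use positive update frequencies and a balance condition, under which the iteration follows the synchronous differential equation. The latter paper also allows a vanishing bias. Liu, Xie and Zhang \cite{LXZ} allow contractions in any norm, with a scalar step size and Markovian noise. Their hypothesis concerns the map averaged over the stationary distribution, and so it depends on the sampling scheme. For steps $t^{-(1-\phi)}$, $0<\phi<1/2$, they obtain every exponent below $1/2-\phi$, which agrees with ours when $\mu_t=0$ and $\delta=0$. We allow arbitrary schedules, but do not treat their general Markovian noise.

For deterministic linear systems, Kozyakin \cite{Koz1,Koz2} studied stability under all update orders and its persistence under perturbations. Vladimirov, Elsner and Beyn \cite{VEB} related convergence of matrix products to bounded variation. These are the closest precedents for Theorem \ref{thm:affine}. Tracking the $\ell_1$-norm of the residual is a familiar technique for linear relaxation methods; see, for example, \cite{FS}. Note that a \emph{linear} $\ell_1$-contraction is already a weighted maximum-norm contraction, by the Perron--Frobenius theorem. Example \ref{ex:had} shows that this fails for nonlinear maps. We know of no earlier convergence theorem for nonlinear $\ell_1$-contractions with noise and arbitrary schedules, and no earlier classification of the norms.

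\subsection{Maps of Class $\D$}

Given $g:\R^d\to\R^d$, put $f(x)=g(x)-x$. Define the \textbf{defect} of a move from $x$ to $y$ by
\[
D(x,y)=\max\{|f_i(y)| : (y_i-x_i)f_i(y)<0\},\qquad \max\emptyset=0 .
\]
Thus the defect is zero if no coordinate has moved against the residual at the end point.

\begin{definition}
A Lipschitz map $g$ with fixed point $\pi^*$ \textbf{belongs to Class $\D$} if there are constants $q\ge1$, $\kappa\in(0,1]$, $C_V\ge1$, and a function $V$ with $0\le V(x)\le C_V\nm{x-\pi^*}^q$, such that
\begin{equation}\label{eq:D}
D(x,y)\le\kappa\nm{y-x}\quad\Longrightarrow\quad V(y)+\nm{y-x}^q\le V(x).
\end{equation}
\end{definition}

The class is invariant under positive rescaling of the coordinates. Every map in it satisfies
\begin{equation}\label{eq:lower}
V(x)\ge\nm{x-\pi^*}^q,\qquad \nm{f(x)}\ge\kappa\nm{x-\pi^*}.
\end{equation}
The first bound follows from $D(x,\pi^*)=0$. If the second failed, \eqref{eq:D} would apply to the move from $\pi^*$ to $x\neq\pi^*$, contradicting $V(\pi^*)=0$.

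\begin{lemma}\label{lem:class}
The following maps belong to Class $\D$:
\begin{enumerate}
\item every contraction in a weighted $\ell_1$-norm;
\item $g(x)=x-\nabla J(x)$, where $J$ is strongly convex and $\nabla J$ is Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
For Item 1, rescale so that the weights equal one, and let $\gamma<1$ be the contraction constant. For real $a,b$, the quantity $|a|+|b|-|a+b|$ vanishes if $ab\ge0$, and is at most $2|a|$ otherwise. Since $f(y)+y-x=f(x)+g(y)-g(x)$, we get
\[
\nm{f(y)}_1+\nm{y-x}_1\le\nm{f(x)}_1+\gamma\nm{y-x}_1+2dD(x,y).
\]
So \eqref{eq:D} holds with $q=1$, $\kappa=(1-\gamma)/(4d)$ and $V=2\nm{f}_1/(1-\gamma)$.

For Item 2, let $m\in(0,1]$ be a strong convexity constant. Then
\[
J(x)-J(y)\ge\ip{f(y)}{y-x}+\tfrac m2\nm{y-x}^2
\ge-dD(x,y)\nm{y-x}+\tfrac m2\nm{y-x}^2 .
\]
Take $q=2$, $\kappa=m/(4d)$ and $V=4(J-\min J)/m$. In both cases the upper bound on $V$ follows from the Lipschitz property of $f$.
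\end{proof}

\begin{example}\label{ex:had}
Let $a_1=(1,1,1,1),a_2,a_3,a_4\in\{-1,1\}^4$ be mutually orthogonal, and let $1/2<\gamma<1$. With $p_i=\ip{a_i}{x}$, define
\[
g_i(x)=\frac\gamma2\operatorname{sgn}(p_i)\Bigl(|p_i|-\max_{j\ne i}|p_j|\Bigr)^+ .
\]
This map is continuous and piecewise linear. On each piece its matrix has at most one nonzero row, with entries bounded by $\gamma$. Hence $g$ is an $\ell_1$-contraction with fixed point $0$.

However, $g(\pm Ra_i)=\pm2\gamma Re_i$. An invariant box containing $[-R,R]^4$ must therefore contain $[-2\gamma R,2\gamma R]^4$, and so no bounded box with $0$ in its interior is invariant. In particular, $g$ is not a pseudo-contraction in any weighted maximum norm. It is not monotone either, since $a_2\le a_1$ and $g_2(a_2)>g_2(a_1)$.
\end{example}

\section{Block Asynchronous Stochastic Approximation}\label{sec:basa}

In this section we assume (F1), (N1), (N2) and the following condition.
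\begin{itemize}
\item[(F2)] One of two alternatives holds:
\begin{itemize}
\item[(a)] there are a weighted maximum norm $\N$ and a $\gamma\in[0,1)$ with $\N(g_t(x)-\pi^*)\le\gamma\N(x-\pi^*)$ for all $t,x$;
\item[(b)] $g_t=g$ for all $t$, and $g$ belongs to Class $\D$.
\end{itemize}
\end{itemize}
Alternative (a) covers the setting of \cite{KV}. There $g_t(\pi^*)-\pi^*$ need only tend to zero, but this vector can be subtracted from $h_t$ and added to the bias without violating (S1).

After translating and rescaling the coordinates, which changes only constants, we assume in the proofs that $\pi^*=0$ and that the weights in (a) equal one.

Define $T_0=0$ and
\[
T_{k+1}=\min\Bigl\{t>T_k:\ \sum_{u=T_k}^{t-1}\alpha_{u,i}\ge1\text{ for all }i\Bigr\}.
\]
We call $[T_k,T_{k+1}]$ an \textbf{epoch}. Under (S2) all epochs are finite.

\subsection{Intermittent Updating: Convergence and Rates}

We first study the \textbf{averaged noise}, which consists of $d$ scalar recursions:
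\begin{equation}\label{eq:W}
W_{t+1,i}=(1-\alpha_{t,i})W_{t,i}+\alpha_{t,i}\xi_{t+1,i},\qquad W_0=0 .
\end{equation}
The tool is a variant of Kronecker's lemma.

\begin{lemma}\label{lem:kron}
Let $u_{t+1}=\rho_tu_t+v_t+b_t$, where $\sum_tv_t$ converges and $\sum_t(1-\rho_t)=\infty$. If $\rho_t\in[0,1]$ and $|b_t|\le c(1-\rho_t)$ for all large $t$, then $\limsup_t|u_t|\le c$.
\end{lemma}

\begin{proof}
Put $s_t=\sum_{k\ge t}v_k$ and $u_t'=u_t+s_t$. Then $s_t\to0$ and $u'_{t+1}=\rho_tu'_t+(1-\rho_t)s_t+b_t$. For $c'>c$ and large $t$, this gives $|u'_{t+1}|-c'\le\rho_t(|u'_t|-c')$. The conclusion follows because all tail products of the $\rho_t$ vanish.
\end{proof}

\begin{lemma}\label{lem:W}
Under (S1) and (S2), $\nm{W_t}/\Lambda_t\to0$ almost surely.
\end{lemma}

\begin{proof}
Fix $i$, set $\Lambda_{-1}=1$, and put $u_t=W_{t,i}/\Lambda_{t-1}$ and $\zeta_{t+1}=\xi_{t+1,i}/\Lambda_t$. Then
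\[
u_{t+1}=\rho_tu_t+\alpha_{t,i}\zeta_{t+1},\qquad
\rho_t=(1-\alpha_{t,i})\Lambda_{t-1}/\Lambda_t\le1-\alpha_{t,i}.
\]
The martingale $\sum_t\alpha_{t,i}(\zeta_{t+1}-E_t\zeta_{t+1})$ converges almost surely, because its conditional variances have a finite sum. For each $c>0$, the term $\alpha_{t,i}E_t\zeta_{t+1}$ splits into a part bounded by $c\alpha_{t,i}$ and a part bounded by the summable sequence $\alpha_{t,i}(\mu_t-c)^+$. Lemma \ref{lem:kron} gives $\limsup|u_t|\le c$. Now let $c\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:Wrate}
Assume (U) and (S3). Then (S1) and (S2) hold. Moreover, almost surely $T_{k+1}/T_k\to1$, and $\nm{W_t}/\Lambda_t=O(t^{-\lambda})$ whenever $0<\lambda\le\chi$ and $\lambda<1/2-\phi-\delta$.
\end{lemma}

\begin{proof}
Condition (S1) is immediate. For fixed $a>0$, coordinate $i$ has $(ar_i+o(1))t$ update times in $[t,(1+a)t)$. By (S3), the sum of its steps over this interval tends to infinity. This proves (S2) and $T_{k+1}/T_k\to1$.

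Let $n_t=1+\nu_{t-1,i}$, and multiply $u_t$ in the preceding proof by $n_t^\lambda$. The new sequence has forcing term $n_{t+1}^\lambda\alpha_{t,i}\zeta_{t+1}$ and coefficient $\rho_t'=\rho_t(n_{t+1}/n_t)^\lambda$. At update times, $n_{t+1}/n_t=1+1/n_t=1+o(\alpha_{t,i})$, and at other times the ratio is one. Hence $\rho'_t\le1-\alpha_{t,i}/2$ for large $t$. The forcing term has conditional variance $O(t^{2\lambda+2\phi+2\delta-2})$, which is summable, and conditional mean $O(\alpha_{t,i})$. By Lemma \ref{lem:kron}, $n_t^\lambda u_t$ is bounded. Finally, $n_t/t\to r_i>0$.
\end{proof}

\subsection{Boundedness of Iterations}

\begin{theorem}\label{thm:bdd}
Under (F1), (F2), (N1), (N2), (S1) and (S2), the sequence $\{\theta_t\}$ is bounded almost surely.
\end{theorem}

The proof needs two deterministic lemmas. Put $y_t=\theta_t-W_t$. Subtracting \eqref{eq:W} from \eqref{eq:basa} gives
\begin{equation}\label{eq:y}
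y_{t+1}=y_t+\alpha_t\circ[g_t(y_t)-y_t+\psi_t],
\end{equation}
with $\psi_t=\eta_t-g_t(y_t)$. Both lemmas concern \eqref{eq:y} with an arbitrary perturbation $\psi_t$. The first extracts from a perturbed trajectory a chain of moves to which \eqref{eq:D} applies without any error term.

\begin{lemma}\label{lem:coarse}
Let $g_t=g$, let $f$ have Lipschitz constant $L_f>0$, and let $\kappa\in(0,1]$. Put $K=1+2L_f/\kappa$ and $\Gamma=2K^d/\kappa$. Suppose that, for some $\eps>0$, \eqref{eq:y} holds with
\[
\nm{\psi_u}\le\eps,\qquad\nm{y_{u+1}-y_u}\le\eps\qquad(s\le u<t).
\]
Then there are times $s=t_{-1}\le t_0<\dots<t_n=t$ such that
\begin{enumerate}
\item $\nm{y_u-y_{t_k}}\le\Gamma\eps$ for $0\le k\le n$ and $t_{k-1}\le u\le t_k$;
\item $\nm{y_{t_k}-y_{t_{k-1}}}\ge\eps$ and $D(y_{t_{k-1}},y_{t_k})\le\kappa\nm{y_{t_k}-y_{t_{k-1}}}$ for $1\le k\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
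We choose the times backwards, starting from $t$. Let $b$ be the time chosen most recently. The $d+1$ intervals $(K^j\eps,K^{j+1}\eps]$, $0\le j\le d$, are disjoint. So one of them, say $(\tau,K\tau]$, contains none of the $d$ numbers $|f_i(y_b)|$. Note that $\eps\le\tau\le K^d\eps$.

If $\nm{y_u-y_b}\le\tau/\kappa$ for all $u\in[s,b]$, we set $t_0=b$ and stop. Otherwise, choose as the next time the largest $a\in[s,b)$ with $\nm{y_a-y_b}>\tau/\kappa$. Since $\nm{y_{a+1}-y_a}\le\eps\le\tau/\kappa$, we have
\[
\nm{y_u-y_b}\le2\tau/\kappa\le\Gamma\eps\qquad(a\le u\le b).
\]
Suppose $|f_i(y_b)|>\tau$, and let $\sigma$ be the sign of $f_i(y_b)$. By the choice of $\tau$ we have $|f_i(y_b)|>K\tau$, and therefore
\[
\sigma f_i(y_u)>K\tau-2L_f\tau/\kappa=\tau\ge\eps\qquad(a\le u\le b).
\]
By \eqref{eq:y}, $\sigma(y_{u+1,i}-y_{u,i})\ge0$ for $a\le u<b$. So coordinate $i$ does not contribute to $D(y_a,y_b)$. It follows that $D(y_a,y_b)\le\tau<\kappa\nm{y_b-y_a}$, and also $\nm{y_b-y_a}>\eps$. The construction terminates because the times decrease strictly.
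\end{proof}

\begin{lemma}\label{lem:halve}
Under (F1) and (F2), there are $\eps_0\in(0,1)$ and an integer $n_0\ge1$, independent of the step sizes, with the following property. Let $R>0$, and suppose that \eqref{eq:y} holds with
\[
\nm{y_s}\le R,\qquad\nm{\psi_u}\le\eps_0R,\qquad\nm{\alpha_u}\le\eps_0\qquad(s\le u<t).
\]
If $[s,t]$ contains $n_0$ epochs, then $\nm{y_t}\le R/2$.
\end{lemma}

\begin{proof}
In case (a) we use the classical box argument. Put $c=1-\gamma$ and $\eps_0=c/4$. If $\nm{y_u}\le R'$ and $R'\ge R/2$, then $\nm{g_u(y_u)+\psi_u}\le(1-c/2)R'$. Hence the bound $R'$ persists. Over an epoch we have $\prod_u(1-\alpha_{u,i})\le1/2$ for each $i$, so the bound improves to $(1-c/4)R'$. It suffices to take $n_0$ with $(1-c/4)^{n_0}\le1/2$.

In case (b), take $L_f=L+1$ and $\Gamma$ as in Lemma \ref{lem:coarse}, and put
\[
A=2C_V^{1/q},\qquad\Gamma'=(L_f+2)\Gamma+1,\qquad
c_0=\frac{\kappa}{A\Gamma'},\qquad\eps_0=\frac{c_0}{L_fA+1}.
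\]
Let $\eps=c_0R$, so that $\Gamma\eps\le R$, and choose $n_0>(A/c_0)^q+1$.

We first show by induction that $\nm{y_v}\le AR$ for $s\le v\le t$. This is clear for $v=s$. If it holds on $[s,v)$, then every increment up to time $v$ has norm at most $\eps_0(L_fA+1)R=\eps$. Thus Lemma \ref{lem:coarse} applies on $[s,v]$. Its first conclusion gives $\nm{y_{t_0}}\le2R$, whence $V(y_{t_0})\le(AR)^q$. Its second conclusion and \eqref{eq:D} give
\begin{equation}\label{eq:drop}
V(y_{t_k})\le V(y_{t_{k-1}})-\eps^q\qquad(1\le k\le n).
\end{equation}
By \eqref{eq:lower}, $\nm{y_v}\le AR$, which completes the induction.

Now take $v=t$. From \eqref{eq:drop}, $n+1\le(A/c_0)^q+1<n_0$. Hence some epoch $[a,b]\subseteq[s,t]$ has none of $t_0,\dots,t_n$ in its interior, and so lies in a single interval $[t_{k-1},t_k]$. Put $S_i=\sum_{u=a}^{b-1}\alpha_{u,i}\ge1$. Summing \eqref{eq:y} over this epoch gives
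\[
|y_{b,i}-y_{a,i}-S_if_i(y_{t_k})|\le S_i(L_f\Gamma+1)\eps .
\]
Since $\nm{y_b-y_a}\le2\Gamma\eps$, we obtain $\nm{f(y_{t_k})}\le\Gamma'\eps$. Using \eqref{eq:lower} and \eqref{eq:drop} again,
\[
\nm{y_t}\le V(y_{t_k})^{1/q}\le\frac A2\nm{y_{t_k}}\le\frac{A\Gamma'\eps}{2\kappa}=\frac R2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bdd}]
For a sequence $x_t$ and $t\ge2\Delta$, write $\bar x_t=\max\{\nm{x_u}:t-2\Delta\le u\le t\}$. By (F1),
\[
\nm{\psi_t}\le L\max_{t-\Delta<u\le t}\nm{\theta_u-y_t}
\le L\bar W_t+L\sum_{t-\Delta<u<t}\nm{y_{u+1}-y_u}.
\]
In this sum $y_{u+1}-y_u=\alpha_u\circ(\eta_u-y_u)$ and $\nm{\eta_u}\le L(\bar W_t+\bar y_t)$. Therefore
\begin{equation}\label{eq:psi}
\nm{\psi_t}\le C_1(\bar W_t+\bar\alpha_t\bar y_t),\qquad C_1=\Delta L(L+1).
\end{equation}

Fix a sample path on which (S1), (S2) and the conclusion of Lemma \ref{lem:W} hold. Then $\nm{y_t}=O(\Lambda_t)$, and \eqref{eq:psi} gives $\nm{\psi_t}=o(\Lambda_t)$. Choose $s$ such that, for all $u\ge s$,
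\[
\nm{\alpha_u}\le\eps_0,\qquad\nm{\psi_u}\le\eps_0\Lambda_u,\qquad\nm{W_u}\le\Lambda_u/5 .
\]
For every large $t$, Lemma \ref{lem:halve} applies on $[s,t]$ with $R=6\Lambda_t/5$. It gives $\nm{\theta_t}\le\nm{y_t}+\nm{W_t}\le4\Lambda_t/5$, which forces $\Lambda_t=\Lambda_{t-1}$. Thus $\Lambda_t$ is eventually constant.
\end{proof}

\subsection{Convergence of Iterations with Rates}

\begin{theorem}\label{thm:conv}
Under (F1), (F2), (N1), (N2), (S1) and (S2), $\theta_t\to\pi^*$ almost surely.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:bdd}, Lemma \ref{lem:W} and \eqref{eq:psi}, we have $W_t\to0$, $\psi_t\to0$ and $Y:=\limsup\nm{y_t}<\infty$. If $Y>0$, then Lemma \ref{lem:halve} with $R=3Y/2$ and $s$ large gives $Y\le3Y/4$, which is absurd.
\end{proof}

The next theorem compares the error with the averaged noise on an arbitrary schedule, and then deduces explicit rates.

\begin{theorem}\label{thm:rate}
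Assume the hypotheses of Theorem \ref{thm:conv}. The following statements hold almost surely.
\begin{enumerate}
\item For every positive nonincreasing sequence $\{\omega_t\}$ with $\omega_{T_{k+1}}/\omega_{T_k}\to1$,
\[
\frac1C\limsup_t\frac{\nm{W_t}}{\omega_t}\le\limsup_t\frac{\nm{\theta_t-\pi^*}}{\omega_t}\le C\limsup_t\frac{\nm{W_t}}{\omega_t}.
\]
Here $C$ depends only on $d$, $\Delta$ and the constants in (F1) and (F2).
\item If (U) and (S3) hold, then $\nm{\theta_t-\pi^*}=O(t^{-\lambda})$ whenever $0<\lambda\le\chi$ and $\lambda<1/2-\phi-\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We claim that if $H>0$ and \eqref{eq:y} holds with $\nm{\psi_u}\le\max\{H\omega_u,\eps_0\bar y_u\}$ for all large $u$, then $z_t=\nm{y_t}/\omega_t$ satisfies $\limsup z_t\le H/\eps_0$.

For $T_k\le t<T_{k+1}$, put $s=T_{k-n_0}$. Since $s-2\Delta\ge T_{k-n_0-2\Delta}$, the ratio $\omega_{s-2\Delta}/\omega_t$ tends to one, and is eventually at most $3/2$. Put
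\[
Z_t=\max\Bigl\{H/\eps_0,\ \max_{s-2\Delta\le u<t}z_u\Bigr\}.
\]
Lemma \ref{lem:halve} with $R=\omega_{s-2\Delta}Z_t$ gives $z_t\le3Z_t/4$ for all large $t$. This shows first that $\{z_t\}$ is bounded. Since $s\to\infty$, it then gives $\limsup z_t\le\frac34\max\{H/\eps_0,\limsup z_t\}$, which proves the claim.

We have $\bar\alpha_u\to0$ and $\omega_{u-2\Delta}/\omega_u\to1$. So by \eqref{eq:psi}, the claim applies with any $H>2C_1\limsup\nm{W_t}/\omega_t$. As $\theta_t=y_t+W_t$, the upper bound in Item 1 follows.

For the lower bound, note that $y_t$ also satisfies \eqref{eq:y} with $g_t$ replaced by the zero map and $\psi_t$ by $\eta_t$. The zero map satisfies (F2)(a), and $\nm{\eta_t}\le L\bar\theta_t$. Apply the claim with any $H>L\limsup\nm{\theta_t}/\omega_t$, and use $W_t=\theta_t-y_t$.

Item 2 follows from Item 1 with $\omega_t=(t+1)^{-\lambda}$, Lemma \ref{lem:Wrate} and Theorem \ref{thm:bdd}.
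\end{proof}

\begin{example}
The exponent in Item 2 is optimal. Let $d=1$, $h_t=0$ and $\alpha_t=(t+1)^{-(1-\phi)}$. If $\theta_0=1$ and $\xi_{t+1}=(t+1)^{-\chi}$, then $\theta_t\ge(t+1)^{-\chi}$ for all $t$.

Next let the $\xi_{t+1}$ be independent, equal to each of $\pm(t+1)^{\delta+1/2}$ with probability $1/(2t+2)$, and zero otherwise. Their variance is $(t+1)^{2\delta}$. By the Borel--Cantelli lemma, almost surely
\[
|\theta_{t+1}-(1-\alpha_t)\theta_t|=(t+1)^{-(1/2-\phi-\delta)}
\]
infinitely often. So $\theta_t$ is not $o(t^{-(1/2-\phi-\delta)})$. In particular, the rate $o(t^{-\lambda})$ for all $\lambda<1$, stated for unbiased noise in \cite[Theorems 4.11 and 4.12]{KV}, cannot hold as written.
\end{example}

\begin{example}
An $\ell_1$-contraction cannot be allowed to vary freely with $t$. Let $d=2$ and $1/2<\gamma<1$. Update one coordinate $i_t$ at time $t$, without noise or delay, using $g_t(x)=\gamma(x_1+x_2)e_{i_t}$. Each $g_t$ is an $\ell_1$-contraction with fixed point $0$. Yet if $\theta_0=(1,1)$, neither coordinate ever falls below one.
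\end{example}

\section{Converse Theorems}\label{sec:converse}

\subsection{Classification of the Norms}

\begin{theorem}\label{thm:norms}
Let $\N$ be any norm on $\R^d$, and fix $\phi\in(0,1/2)$. The following statements are equivalent.
\begin{enumerate}
\item $\N$ is a weighted $\ell_1$-norm or a weighted maximum norm.
\item For every $\N$-contraction $g$, BASA converges almost surely to the fixed point of $g$ whenever (F1) holds with $g_t=g$, and (N1), (N2), (S1), (S2) hold.
\item For every linear $\N$-contraction, every $\theta_0$, and every deterministic schedule satisfying (U), the iterates without noise or delays, using the global clock $\beta_t=(t+1)^{-(1-\phi)}$, are bounded.
\end{enumerate}
\end{theorem}

Item 1 implies Item 2 by Lemma \ref{lem:class} and Theorem \ref{thm:conv}. Item 2 implies Item 3 by Lemma \ref{lem:Wrate}. The remaining implication requires some preparation.

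Let $\N^*$ be the dual norm. Call $(x,y)$ a \textbf{dual pair} if $\N(x)=\N^*(y)=\ip yx=1$. The dual pairs form a compact set. A matrix $B$ is \textbf{accretive} if $\ip y{Bx}\ge0$ for all dual pairs, and \textbf{strictly accretive} if the inequality is always strict; these notions come from the theory of Lumer and Phillips \cite{LP}. We use two standard facts.

First, if $I-cB$ has $\N$-operator norm at most one for some $c>0$, then $B$ is accretive. Second, if $B$ is strictly accretive, then $I-cB$ is an $\N$-contraction for all small $c>0$. Otherwise there would be $c_n\downarrow0$ and $\N(x_n)=\N^*(y_n)=1$ with $\ip{y_n}{x_n}-c_n\ip{y_n}{Bx_n}\ge1$. Any limit point would be a dual pair with $\ip y{Bx}\le0$.

Let $P_S$ be the projection onto the coordinates in $S$. Call $\N$ \textbf{admissible} if the matrix
\begin{equation}\label{eq:Pi}
\Pi=\exp(-\tau_2P_{S^c}B)\exp(-\tau_1P_SB)
\end{equation}
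has spectral radius at most one for every accretive $B$, every nonempty $S\subsetneq[d]$, and all $\tau_1,\tau_2\ge0$. By continuity of the spectral radius, it is enough to check strictly accretive $B$ and positive $\tau_1,\tau_2$.

\begin{lemma}\label{lem:adm}
Item 3 of Theorem \ref{thm:norms} implies that $\N$ is admissible.
\end{lemma}

\begin{proof}
Suppose that $\Pi$ has spectral radius greater than one, with $B$ strictly accretive and $\tau_1,\tau_2>0$. Scale $B$ down and the $\tau_j$ up, so that $g=I-B$ is an $\N$-contraction and $I-\operatorname{diag}(\alpha)B$ is invertible for all $\alpha\in[0,1]^d$.

Update the block $S$ until the sum of the steps reaches $\tau_1$, then update $S^c$ until the sum reaches $\tau_2$, and repeat. A phase starting at time $t$ has length $(\tau_j+o(1))t^{1-\phi}=o(t)$. So (U) holds, with frequencies $\tau_j/(\tau_1+\tau_2)$. Since the steps tend to zero, the transition matrix $\Pi_k$ of the $k$-th cycle tends to $\Pi$.

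Split $\R^d=X\oplus X'$ into the $\Pi$-invariant subspaces belonging to the eigenvalues of largest modulus and to the other eigenvalues. There are norms on these subspaces and numbers $1<\rho_1<\rho_2$ such that $|\Pi u|\ge\rho_2|u|$ on $X$ and $|\Pi v|\le\rho_1|v|$ on $X'$. For all large $k$, the matrix $\Pi_k$ therefore preserves the cone $\{u+v:|v|\le|u|\}$, and multiplies $|u|$ on it by at least $\rho_1$. The earlier steps are invertible, so some $\theta_0$ produces unbounded iterates.
\end{proof}

\begin{lemma}\label{lem:tests}
Let $\N$ be admissible, with $d\ge2$.
\begin{enumerate}
\item Every $P_S$ has $\N$-operator norm at most one.
\item The dual norm and all restrictions to coordinate subspaces are admissible.
\item Let $j\in[d]$ and $S=[d]\setminus\{j\}$. If $B$ is accretive, $b_{jj}>0$, and the submatrix $B_{SS}$ is symmetric positive definite, then
\begin{equation}\label{eq:T1}
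|B_{jS}B_{SS}^{-1}B_{Sj}|\le b_{jj}.
\end{equation}
\item With $j,S$ as in Item 3, let $u,v\in\R^S$ satisfy $\ip uv=1$. Then some dual pair satisfies
\begin{equation}\label{eq:T2}
x_j\ip{y_S}u-y_j\ip v{x_S}\ge1 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
If $\N(x)=\N^*(y)=1$, then $B=I-xy^\top$ is accretive, and $P_SB(P_Sx)=(1-\ip y{P_Sx})P_Sx$. Taking $\tau_2=0$ in \eqref{eq:Pi} shows that $\ip y{P_Sx}\le1$. This proves Item 1.

A matrix $B$ is strictly accretive for $\N$ exactly when $B^\top$ is strictly accretive for $\N^*$, and such a matrix is invertible. Moreover,
\[
\Pi^\top=B^\top\exp(-\tau_1P_SB^\top)\exp(-\tau_2P_{S^c}B^\top)(B^\top)^{-1}.
\]
So $\N^*$ is admissible. Next let $B'$ be strictly accretive on $\R^J$, scaled so that $I-B'$ is a contraction. By Item 1, $(I-B')P_J$ is a contraction on $\R^d$, so $B'\oplus I$ is accretive. For $S\subsetneq J$, its matrix \eqref{eq:Pi} is block diagonal, and the corresponding matrix for $B'$ is one of the blocks. This proves Item 2.

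For Item 3, let $\tau_1,\tau_2\to\infty$. The right factor in \eqref{eq:Pi} tends to the map that replaces $x_S$ by $-B_{SS}^{-1}B_{Sj}x_j$. The left factor tends to the map that replaces $x_j$ by $-B_{jS}x_S/b_{jj}$. Their product multiplies $x_j$ by $B_{jS}B_{SS}^{-1}B_{Sj}/b_{jj}$, so this number is an eigenvalue of the limit.

If Item 4 failed, the left side of \eqref{eq:T2} would be at most some $w\in(0,1)$ on all dual pairs, by compactness. Then $B=wI-ue_j^\top+e_jv^\top$ would be accretive, and \eqref{eq:T1} would give $1/w\le w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norms}]
By Lemma \ref{lem:adm}, it remains to identify the admissible norms. The case $d=1$ is trivial. Admissibility is preserved when coordinates are permuted, rescaled or changed in sign, so assume $\N(e_i)=1$ for all $i$.

Item 1 of Lemma \ref{lem:tests} has three consequences. Restriction to a coordinate subspace commutes with duality. Both $\N$ and $\N^*$ lie between $\nm{\cdot}$ and $\nm{\cdot}_1$. Finally, every dual pair satisfies
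\begin{equation}\label{eq:sign}
|x_i|\le1,\qquad|y_i|\le1,\qquad x_iy_i=1-\ip y{P_{[d]\setminus\{i\}}x}\ge0 .
\end{equation}

\emph{Step 1: On each pair of coordinates, the norm is $\ell_1$ or $\ell_\infty$.}
By restriction we may assume $d=2$. For $s>1$, \eqref{eq:T2} gives a dual pair with
\[
s\,x_2y_1-s^{-1}x_1y_2\ge1 .
\]
By \eqref{eq:sign}, this forces $x_2y_1>0$ and then $x_1y_2\ge0$. Letting $s\downarrow1$ along a subsequence, we get a dual pair with $x_2y_1=1$ and $x_1y_2=0$. After replacing $(x,y)$ by $(-x,-y)$ if necessary, $x_2=y_1=1$, and so $x_1+y_2=1$. Thus $x=(1,1)$ or $y=(1,1)$.

We have shown that $\N(1,1)=1$ or $\N^*(1,1)=1$. A change of sign shows that $\N(1,-1)=1$ or $\N^*(1,-1)=1$. If both statements hold for $\N$, the norm is $\ell_\infty$. If both hold for $\N^*$, it is $\ell_1$.

In the remaining case we may assume $\N(1,1)=\N^*(1,-1)=1$. The unit ball then contains $\pm e_1,\pm e_2,\pm(1,1)$. It is also contained in their convex hull, the hexagon $\max\{|x_1|,|x_2|,|x_1-x_2|\}\le1$. So $Ax=(x_2,x_2-x_1)$ is an isometry, and
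\[
B=\tfrac32I-A=\begin{pmatrix}3/2&-1\\1&1/2\end{pmatrix}
\]
is accretive. This contradicts \eqref{eq:T1} with $j=2$, because $2/3>1/2$.

\emph{Step 2: All pairs are of the same type.}
Otherwise some triple of coordinates contains pairs of both types. By restriction and duality, we may assume that $d=3$, that $\{1,2\}$ is of type $\ell_1$, and that the other two pairs are of type $\ell_\infty$. The unit ball contains $\pm e_1\pm e_3$ and $\pm e_2\pm e_3$. It is contained in their convex hull $\{|x_1|+|x_2|\le1,\ |x_3|\le1\}$. Hence $\N$ is the maximum norm in the variables $(u,v,z)=(x_1+x_2,x_1-x_2,x_3)$. Let
\[
B=\begin{pmatrix}3&1&2\\1&3&2\\2&-2&2\end{pmatrix}.
\]
In these variables, $I-B/4$ is the map $(u,v,z)\mapsto(-z,v/2,(z-v)/2)$. So $B$ is accretive. But for $j=2$,
\[
B_{jS}B_{SS}^{-1}B_{Sj}
=\begin{pmatrix}1&2\end{pmatrix}\begin{pmatrix}3&2\\2&2\end{pmatrix}^{-1}\begin{pmatrix}1\\-2\end{pmatrix}=-5,
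\]
whereas $b_{22}=3$. This contradicts \eqref{eq:T1}.

\emph{Step 3: The pairs determine the norm.}
By duality, assume that all pairs are of type $\ell_1$. Suppose $\N\ne\nm{\cdot}_1$, and restrict to a minimal set of coordinates on which the two norms differ. We may then assume that $d\ge3$ and that $\N=\nm{\cdot}_1$ on every proper coordinate subspace. Some vector of signs has dual norm greater than one, since otherwise $\N^*=\nm{\cdot}$. After sign changes, $\N^*(1,\dots,1)>1$.

Let $1<s<(d-1)/(d-2)$. Apply \eqref{eq:T2} with $j=d$, $u_i=s/(d-1)$ and $v_i=1/s$. We obtain a dual pair with
\begin{equation}\label{eq:last}
\frac{s\,x_d}{d-1}\sum_{i<d}y_i-\frac{y_d}{s}\sum_{i<d}x_i\ge1 .
\end{equation}
By \eqref{eq:sign} we may assume $x_d,y_d\ge0$. Let $Q=\{i<d:x_i<0\}$. Since $y_i\le0$ on $Q$, the left side of \eqref{eq:last} is at most
\[
s\,\frac{d-1-|Q|}{d-1}\,x_d+\frac1s\sum_{i\in Q}|x_i| .
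\]
The sum of $|x_i|$ over any proper subset of $[d]$ is at most one. So this bound is at most $1/s$ if $|Q|=d-1$, and at most $\max\{s(d-2)/(d-1),1/s\}$ if $1\le|Q|\le d-2$. Both numbers are less than one. Hence $Q$ is empty, and the first term in \eqref{eq:last} is at least one.

Letting $s\downarrow1$ along a subsequence gives a dual pair with $x_d=1$ and $y_i=1$ for all $i<d$. Each pair $\{i,d\}$ is of type $\ell_1$, so $x=e_d$, and therefore $y_d=1$. Thus $\N^*(1,\dots,1)=1$, a contradiction.
\end{proof}

\subsection{Affine Maps}

Let $g(x)=x-B(x-\pi^*)$, and put $K_i=e_ie_i^\top B$. If $b_{ii}\neq0$, then $G_i=I-K_i/b_{ii}$ is the Gauss--Seidel step that solves the $i$-th equation exactly.

We use the following theorem of Vladimirov, Elsner and Beyn \cite{VEB}. \emph{Let $\Sigma$ be a finite set of square matrices. Suppose that every sequence $x_{k+1}=A_kx_k$ with $A_k\in\Sigma$ satisfies $x_{k+1}-x_k\to0$. Then there is a constant $C$ such that $\sum_k\nm{x_{k+1}-x_k}\le C\nm{x_0}$ for all these sequences.}

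\begin{theorem}\label{thm:affine}
For an affine map $g$ as above, the following statements are equivalent.
\begin{enumerate}
\item $g$ belongs to Class $\D$.
\item $\theta_t\to\pi^*$ almost surely whenever (F1) holds with $g_t=g$, and (N1), (N2), (S1), (S2) hold.
\item Without noise or delays, $\theta_t\to\pi^*$ for every $\theta_0$ and all deterministic square-summable step sizes satisfying (S2).
\item $B$ is nonsingular, all $b_{ii}>0$, and $x_{k+1}=G_{i_k}x_k$ converges for every $x_0$ and every sequence $\{i_k\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\pi^*=0$. Item 1 implies Item 2 by Theorem \ref{thm:conv}, and Item 3 is a special case of Item 2.

\emph{Item 3 implies Item 4.} The matrix $B$ is nonsingular, because its null vectors do not move. Let $\mathcal G$ be the semigroup generated by the matrices $\exp(-\tau K_i)$, $\tau\ge0$. Recall that $\exp(-\tau K_i)=\lim_n(I-\tau K_i/n)^n$. So every product of generators can be approximated by a finite run of invertible BASA steps, with the same total step in each coordinate and an arbitrarily small sum of squared steps.

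Suppose $\mathcal G$ is unbounded. Given an invertible $M$ and an integer $k$, we can choose $G\in\mathcal G$ with $\nm{G\exp(-K_d)\cdots\exp(-K_1)M}>k$. Hence we can concatenate runs so that the $k$-th gives each coordinate a total step of at least one, has squared steps summing to at most $2^{-k}$, and raises the norm of the accumulated product above $k$. This contradicts Item 3.

So $\mathcal G$ is bounded, and its elements are nonexpansive for the norm $|x|=\sup_{G\in\mathcal G}\nm{Gx}$. Since $K_i\ne0$ and $K_i^2=b_{ii}K_i$, boundedness forces $b_{ii}>0$. Then $G_i=\lim_{\tau\to\infty}\exp(-\tau K_i)$ is nonexpansive. So is $I-\alpha K_i$ for $0\le\alpha\le1/b_{ii}$, being a convex combination of $I$ and $G_i$.

Consider a sequence as in Item 4. After discarding finitely many terms, it uses exactly the indices in some set $S$, each infinitely often. It is bounded; let $x$ be a cluster point. By taking two terms near $x$ that are far apart in time, we find products $G$ of the $G_i$, $i\in S$, containing each of them, with $|Gx-x|$ arbitrarily small.

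Put $x'=B^{-1}P_SBx$. Then $x-x'$ is fixed by $G_i$ for $i\in S$, and $x'$ is fixed by $G_i$ for $i\notin S$. The product $G'=G\prod_{i\notin S}G_i$ therefore contains every $G_i$ and satisfies $G'x'-x'=Gx-x$. Given $c>0$, approximate such products by runs of small steps. We obtain nonexpansive transition matrices $H_k$ with $|H_kx'-x'|\le2^{-k}c$, where the $k$-th run gives each coordinate a total step of at least one and has squared steps summing to at most $2^{-k}$. Then $|H_k\cdots H_1x'-x'|\le c$ for all $k$, and Item 3 yields $|x'|\le c$.

Thus $x'=0$, and $x$ is fixed by every $G_i$ with $i\in S$. Hence $|x_k-x|$ is nonincreasing, and $x_k\to x$.

\emph{Item 4 implies Item 1.} Let $U(x)$ be the supremum of $\sum_k\nm{x_{k+1}-x_k}$ over all sequences in Item 4 with $x_0=x$. By the quoted theorem, $U$ is a finite seminorm. By its definition,
\[
U(G_iy)+\nm{G_iy-y}\le U(y),\qquad\text{where }G_iy-y=e_if_i(y)/b_{ii}.
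\]
Suppose first that $(y_i-x_i)f_i(y)>0$ whenever $y_i\ne x_i$. Then $y-x=\sum_i\lambda_i(G_iy-y)$ with $\lambda_i\ge0$. Apply $U$ to the identity $(1+\sum_i\lambda_i)y=x+\sum_i\lambda_iG_iy$. This gives $U(y)+\nm{y-x}\le U(x)$.

For general $x,y$ and $c>0$, choose $w$ with $\nm w\le D(x,y)+c$ such that $(y_i-x_i)(f_i(y)+w_i)>0$ whenever $y_i\ne x_i$. The preceding case applies to $x-B^{-1}w$ and $y-B^{-1}w$, and gives $U(y)+\nm{y-x}\le U(x)+2U(B^{-1}w)$. Letting $c\downarrow0$, we obtain
\[
U(y)+\nm{y-x}\le U(x)+C'D(x,y)
\]
for a constant $C'\ge1$. So \eqref{eq:D} holds with $q=1$, $V=2U$ and $\kappa=1/(2C')$.
\end{proof}

\section{Conclusions and Problems for Future Research}

The convergence of BASA under arbitrary schedules, finite memory, biased noise and unbounded variance extends from weighted maximum norms to weighted $\ell_1$-norms, and to no other norm. The underlying sufficient condition is also necessary for affine maps, and the resulting rates have the optimal exponent.

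Three questions are left open. The constant in Lemma \ref{lem:coarse} grows exponentially with $d$, and we do not know the correct dependence on the dimension for $\ell_1$-contractions. We do not have a necessary and sufficient condition for an individual nonlinear map. Finally, the schedules in Theorem \ref{thm:norms} may update any set of coordinates. It would be of interest to classify the norms when the updates must respect a fixed partition into blocks.

\end{document}
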